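# Recovering a reinforced process from its total survival times

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reinforced semi-Markov process with finitely many states describes a sequence of exchangeable individuals. We ask what can be learned if only their total survival times are recorded, without error. We assume that the clocks have nonatomic parameters charging every neighbourhood of zero, and that the possible transitions form an irreducible graph which does not depend on the holding times. Then the infinite sequence of totals almost surely determines the unordered holding times of every individual. If each holding time has its own Pólya urn, with initial compositions bounded above and below, the totals determine the semi-Markov kernel up to the names of the states and the order of stages in series. If each state has one urn containing all colors, they determine it up to names and time reversal. When the parameter measures are finite, $n$ totals suffice to find the holding times of all but $O_P(1)$ of the $n$ individuals, up to a vanishing shift in each state.

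*Keywords:* Reinforced processes; Beta-Stacy process; Mixture of semi-Markov processes; Identifiability; Bayesian nonparametrics

## 1. Introduction

Muliere et al. (2003) built reinforced processes in continuous time by giving each state a reinforced clock and a family of Pólya urns. The excursions from the initial state, called blocks, are exchangeable. A block is read as the history of an individual, and its duration as that individual's total survival time. We ask how much of the process these totals remember.

Without reinforcement they remember little. The total of a Markov process has a phase-type distribution, which is shared by many generators on different numbers of states (O'Cinneide, 1989). Among semi-Markov processes, any distribution of the total can be produced by a single state.

Reinforcement changes the answer. Suppose that the parameters of the clocks are nonatomic and charge every neighbourhood of zero, and that the possible transitions form a fixed irreducible graph. We show that the set of exactly observed totals reveals the unordered holding times of every individual, by a rule which uses neither the parameters nor the number of states.

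What can be said of the transitions depends on the urns. Suppose each holding time has its own urn, with initial compositions bounded above and below. Then, for every such graph, two kernels give the same law to the total if and only if they differ by renaming states and exchanging stages which are traversed in series. With one urn per state and all transitions allowed, what is lost is the direction of time. We also show that, for finite parameter measures, the number of individuals who cannot be decoded from the first $n$ totals, up to small shifts, is bounded in probability. All these statements hold under the law of the reinforced process.

Later work on these models, such as Bulla and Muliere (2007) and Arfè et al. (2021), conditions on observed states and holding times. Coen et al. (2019) treat exchangeable renewals with a single state. We know of no earlier result recovering a hidden semi-Markov kernel of this kind from one return time distribution.

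The closest idea is that of Gutkin and Smilansky (2001), who recover a metric graph with rationally independent edge lengths from its spectrum. Here the graph is directed, each state has infinitely many lengths, and it may be that none of them is ever observed alone. Our combinatorial step is a relative of the 2-isomorphism theorems of Whitney (1933) and Thomassen (1989). It borrows control dependence from Ferrante et al. (1987); see also Ball and Horwitz (1992), and Johnson et al. (1994) for regions with one entry and one exit. We prove the version that we need.

Section 2 describes the random kernel. Section 3 recovers the holding times and Section 4 the kernel. Section 5 deals with finite samples, and Section 6 contains the case of one urn per state and some examples.

## 2. The atoms of a reinforced process

Let $\mathscr L=\{0,\dots,k\}$. In the construction of Muliere et al. (2003, Section 4), the holding times in state $i$ are exchangeable and directed by a beta-Stacy process $G_i$ with parameters $(\alpha^i,\beta^i)$. After a holding time $\tau$ in $i$, the next state is drawn from the Pólya urn $U^i(\phi^i(\tau))$. Different states use independent clocks and urns. The process starts in $0$, and the $n$th block runs from the $n$th visit to $0$ until the next one. Its duration is $S_n$.

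We always assume the first two of the following conditions.

**(A1)** Each $\alpha^i$ is nonatomic, and $F_i(t)=1-\exp(-\int_0^t d\alpha^i/\beta^i)$ is a continuous distribution function which is positive for $t>0$.

**(A2)** The set of colors present in $U^i(t)$ does not depend on $t$, and the resulting graph of possible transitions is strongly connected.

**(A3)** For each state $i$ with at least two successors, $\phi^i$ is one-to-one, and the positive entries of the initial compositions of the urns $U^i(t)$ are bounded away from $0$ and $\infty$.

A *network* is a finite, strongly connected directed graph on $V\cup\{*\}$ in which $*$ has a single outgoing edge $e_*$, pointing into $V$. Loops are allowed and parallel edges are not. The elements of $V$ are the states. An edge $e$ has tail $e^-$ and head $e^+$. A *route* is a walk from $*$ to its first return to $*$. Our process defines a network with $V=\mathscr L$: the edge $e_*$ points to $0$, and transitions into $0$ are redirected to $*$.

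A *free kernel* on a network consists of disjoint countable sets $X_i\subset(0,\infty)$, $i\in V$, whose elements we call atoms, and of weights $Q(x,e)>0$ for $x\in X_{e^-}$. We require that

- $\inf X_i=0$ for every $i$;
- $X=\bigcup_i X_i$ is linearly independent over the rationals;
- the weights belonging to each state add up to one.

Put $Q(x,e)=0$ for other pairs, let $p(x)=\sum_eQ(x,e)$, and write $i(x)$ for the state of $x$. The kernel is *rich* if $\sup_x Q(x,e)/p(x)=1$ for every $e\ne e_*$.

A *history* is generated by following $e_*$ and then drawing from $Q$, at each visit to a state, a holding time and an outgoing edge, until $*$ is reached. Its *total* is the sum of its holding times.

**Lemma 1.** *There is a random free kernel, given which the blocks are independent histories. Under (A3) it is rich with probability one.*

**Proof.** The distribution $G_i$ is purely atomic and can be built from a Poisson process on $\{F_i<1\}\times(0,1)$ with intensity
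$$\alpha^i(dx)\,r^{-1}(1-r)^{\beta^i(x)-1}\,dr \tag{1}$$
(Hjort, 1990; Walker and Muliere, 1997). A point $(x,r)$ gives an atom of mass $p(x)=r\,G_i[x,\infty)$, where $G_i[x,\infty)$ is the product of $1-r'$ over the points $(x',r')$ with $x'<x$.

The intensity is infinite over $(0,\varepsilon)$, so the atoms accumulate at zero. Since the $\alpha^i$ are nonatomic, the Mecke formula gives probability zero to each nontrivial rational relation among distinct Poisson points, of the same or of different states.

Each urn is directed by a Dirichlet vector, positive on the colors present. Let $Q(x,\cdot)/p(x)$ be the vector of $U^i(\phi^i(x))$. This proves the first assertion. Under (A3), in a state with several successors, these vectors are independent given the $G_i$. Each falls in a given neighbourhood of a vertex of the simplex with probability bounded below, so the Borel–Cantelli lemma gives richness. □

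## 3. The holding times

Let $\Sigma$ be the set of totals of the histories of a free kernel. Every $s\in\Sigma$ has a unique expansion $s=\sum_x n_x(s)\,x$, and $n_x(s)$ is the number of times the history uses $x$. The difficulty is that $X$ is unknown. We find it by duality.

Let $\lambda:\mathbb R\to\mathbb R$ be linear over the rationals and nonnegative on $\Sigma$, and put
$$Z(\lambda)=\{s\in\Sigma:\lambda(s)>0\}.$$
Let $\mathscr Z$ be the family of those sets $Z(\lambda)$ which are nonempty and bounded away from zero. It depends only on $\Sigma$.

**Theorem 2.** *For every free kernel,*
$$X=\{\inf Z:\ Z\text{ is minimal in }\mathscr Z\text{ under inclusion}\}.$$

**Proof.** Let $Z_x=\{s\in\Sigma:n_x(s)>0\}$. On a route through $i(x)$ we may use $x$ once and arbitrarily small atoms at all other visits. Hence $\inf Z_x=x$, and $Z_x\not\subset Z_{x'}$ for $x'\neq x$. Since $n_x$ extends to a rational linear map, $Z_x\in\mathscr Z$. It remains to show that every $Z(\lambda)\in\mathscr Z$ is a union of sets $Z_x$.

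Put $\ell_i=\inf_{x\in X_i}\lambda(x)$. This is finite, because we can vary one holding time in state $i$ while keeping the rest of a history fixed. Consider a route which visits each state $i$ exactly $c_i$ times. Minimizing over its holding times gives $\sum_i c_i\ell_i\ge0$. On the other hand, sufficiently small holding times give a total below $\inf Z(\lambda)$, at which $\lambda$ vanishes. Thus $\sum_i c_i\ell_i=0$ for every route, and
$$\lambda(s)=\sum_x n_x(s)\,\bigl(\lambda(x)-\ell_{i(x)}\bigr),\qquad s\in\Sigma .$$
All terms are nonnegative. Therefore $Z(\lambda)$ is the union of the $Z_x$ with $\lambda(x)>\ell_{i(x)}$. □

**Corollary 3.** *With probability one, the holding times of every individual, with their multiplicities, are a measurable function of $S_1,S_2,\dots$.*

**Proof.** By Lemma 1, almost surely $\{S_1,S_2,\dots\}=\Sigma$. Theorem 2 gives $X$, and we expand each $S_n$. Measurability follows from Lusin's separation theorem (Kechris, 1995, Theorem 14.7): on a standard Borel space, a real Borel function which is constant on the fibres of a Borel map is a Borel function of that map. □

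## 4. The kernel

A *stage* of a network is a nonempty set $R\subset V$ such that all edges entering $R$ have the same head, its entry, and all edges leaving $R$ have the same head, its exit. Two disjoint stages $R_1,R_2$ are *in series* if the edges leaving $R_1$ are exactly those entering $R_2$.

Let $a_1,a_2$ be their entries and $b$ the exit of $R_2$. Then $b\notin R_1$, since $*$ can be reached. The *swap* of the two stages changes three groups of heads:

- the edges entering $R_1$ now point to $a_2$;
- the edges leaving $R_2$ now point to $a_1$;
- the edges leaving $R_1$ now point to $b$.

Tails, atoms and weights are unchanged, and the result is again a network. Exchanging each passage through $R_1$ with the following passage through $R_2$ is a bijection between the old and the new routes which preserves the edges used. Hence a swap preserves the law of the total. We shall prove that, for rich kernels, nothing else does apart from renaming.

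We need a way of writing a network in which the order of events is separated from the rest. Fix the states, the edges and their tails, and a set $C(e)\subset V$ for every edge. Call the members of $C(e)$ children of $e^-$, and suppose that every state descends from $*$.

A *layout* consists of a linear order on each $C(e)$ and a finite list of states $L(u)$ for each vertex $u$, such that $L(*)$ is empty, $u\notin L(u)$, and
$$L(u)=C(e)_{>u}\,L(e^-)\qquad\text{whenever }u\in C(e). \tag{2}$$
Juxtaposition denotes concatenation, and $C(e)_{>u}$ is the part of $C(e)$ after $u$. The *head map* of the layout sends $e$ to the first entry of $C(e)L(e^-)$, or to $*$ if this list is empty.

Equation (2) has the following consequences, the last two by induction along lines of descent.

1. $C(e)$ is disjoint from $L(e^-)$.
2. For $u,u'\in C(e)$, we have $u<u'$ if and only if $u'\in L(u)$.
3. If $u'$ occurs in $L(u)$, the entries after it form $L(u')$.
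4. The orders determine the lists.

A *circulation* is a real function on the edges whose inflow and outflow agree at every vertex. The functions orthogonal to all circulations are those of the form $\varphi(e^+)-\varphi(e^-)$.

**Lemma 4.** *Suppose two networks have the same states, edges, tails and circulations. Then their heads are the head maps of two layouts with the same sets $C(e)$.*

**Proof.** In the first network, let $A(u)$ list the states which lie on every walk from $u$ to $*$, starting with $u$ itself, in their order along a simple path to $*$. Let $A(*)$ be empty. If $v\in A(u)$, then $A(v)$ is the final segment of $A(u)$ beginning at $v$, as one sees by joining the initial part of that path to a walk from $v$. In particular the order does not depend on the path.

Let $L(u)$ be $A(u)$ without $u$. For every edge, $L(e^-)$ is a final segment of $A(e^+)$. Define $C(e)$ by $A(e^+)=C(e)L(e^-)$. Then (2) holds and the head map is the given one. On a shortest path from $*$ to $u$, the first edge with $u\in A(e^+)$ has $u\in C(e)$, and its tail is closer to $*$ than $u$ is. So every state descends from $*$.

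Construct $C'(e)$ in the same way in the second network. Fix a state $w$, and let $c(e)$, $c'(e)$ and $\psi(u)$ indicate whether $w$ belongs to $C(e)$, $C'(e)$ and $A(u)$. Then
$$c(e)=\psi(e^+)-\psi(e^-)+I[e^-=w], \tag{3}$$
and an analogous identity holds for $c'$. Thus $c'-c$ is orthogonal to the common circulations. In the first network we may write $c'(e)-c(e)=\varphi(e^+)-\varphi(e^-)$ with $\varphi(*)=0$.

From each $u$ there is a simple path to $*$ which visits $w$ exactly $\psi(u)$ times. By (3), $c$ vanishes along it. We can therefore choose a set $T$ containing one edge out of each state, with no cycle, on which $c=0$. Choose $T'$ similarly for $c'$ in the second network.

Having no cycle means supporting no nonzero nonnegative circulation. So both $T$ and $T'$ lead from every state to $*$ in the first network. Summing $c'-c$ from $u$ along $T$ gives $-\varphi(u)\ge0$, and summing along $T'$ gives $-\varphi(u)\le0$. Hence $c=c'$. □

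**Lemma 5.** *Two networks arising from layouts with the same sets $C(e)$ are related by finitely many swaps.*

**Proof.** Denote the layouts by $(<,L)$ and $(<',L')$. We use induction on the number of pairs, counted over all $C(e)$, that they order differently. If there is none, the head maps agree.

Otherwise some $C(e)$ contains $v$ immediately followed by $w$ in the first order, with $w<'v$. Thus $L(v)=wL(w)$ and $v\in L'(w)$. Let $\mathscr E$ be the set of edges for which $C(e)$ contains both $v$ and $w$. In all these sets, $v$ immediately precedes $w$ in the first order and follows it in the second.

*Step 1: two invariant sets.* Define
$$Y_1=\{u:w\in L(u),\ w\notin L'(u)\},\qquad Y_2=\{u:v\in L'(u),\ v\notin L(u)\}.$$
Then $v\in Y_1\setminus Y_2$ and $w\in Y_2\setminus Y_1$, while $*$ belongs to neither.

If $e^-\in Y_1$, then $w\notin C(e)$, and (2) gives $C(e)\subset Y_1$. Likewise $e^-\in Y_2$ implies $C(e)\subset Y_2$. In both cases $e\notin\mathscr E$. We claim conversely that, for $j=1,2$, if $e^-\notin Y_j$ and $C(e)$ contains some $u\in Y_j$, then $e\in\mathscr E$.

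For $j=2$, equation (2) forces $v\in C(e)$ and $v<u$. The element after $v$ is the first entry of $L(v)$, which is $w$.

For $j=1$, it forces $w\in C(e)$, $u<w$ and $w<'u$. Both $u$ and $v$ occur in $L'(w)$. If $v$ equals or precedes $u$ there, then $v\in C(e)$. Otherwise take $e_0\in\mathscr E$. Now $u$ lies between $w$ and $v$ in the second order on $C(e_0)$. Since $w\in L(u)$, it precedes $w$, and hence $v$, in the first order on $C(e_0)$. So $v$ precedes $w$ in $L(u)$, and again $v\in C(e)$. The claim follows.

*Step 2: the stages.* For every $e\notin\mathscr E$, join $e^-$ to all members of $C(e)$. Let $R_1$ and $R_2$ be the connected components of $v$ and $w$ in the resulting undirected graph. By Step 1, $Y_1$ and $Y_2$ are unions of components. Hence $R_1$ and $R_2$ are disjoint, and contain neither $*$ nor the tail of an edge in $\mathscr E$.

By (2) and connectedness, deleting the members of $R_j$ from $L(u)$ gives the same list $L_j$ for all $u\in R_j$. By property 3, the deleted entries must come first. Thus, for $u\in R_j$,
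$$L(u)=W_jL_j,\qquad W_j\subset R_j .$$
It follows that $R_j$ meets each $C(e)$ in an interval. The same holds in the second layout. For $e\in\mathscr E$, the interval $K_1=C(e)\cap R_1$ ends at $v$ and is immediately followed by $K_2=C(e)\cap R_2$. In the second order all of $K_2$ precedes all of $K_1$.

These intervals do not depend on $e\in\mathscr E$. Indeed, if $u\notin R_2$ and $L(u)$ meets $R_2$, then $w\in L(u)$. This follows by induction along lines of descent: a parent of $u$ is outside $R_2$, and its sets $C(e)$ meet $R_2$ only in intervals containing $w$. For $e\in\mathscr E$ we have $w\notin L(e^-)$, so $L(e^-)$ avoids $R_2$ and $K_2=R_2\cap wL(w)$. The same argument in the second layout shows that $L'(e^-)$ avoids $R_1$, so $K_1=R_1\cap L'(w)$.

*Step 3: the swap.* Put $R=R_1\cup R_2$. Another induction along lines of descent now gives the form of every list $L(u)$, and of every list $C(e)L(e^-)$ with $e^-=u$. If $u\notin R$, the list may avoid $R$, and then we leave it unchanged. The other cases, and the changes that we make, are as follows, where $U$ and $L_2$ avoid $R$.

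| Position of $u$ | Old list | New list |
|---|---|---|
| $u\notin R$ | $UK_1K_2L_2$ | $UK_2K_1L_2$ |
| $u\in R_1$ | $W_1K_2L_2$ | $W_1L_2$ |
| $u\in R_2$ | $W_2L_2$ | $W_2K_1L_2$ |

The first entries of the old lists show that $R_1$ and $R_2$ are stages in series. Exchange $K_1$ and $K_2$ in each $C(e)$ with $e\in\mathscr E$. The new orders and lists satisfy (2), so they form a layout. The first entries of the new lists show that its head map is the swap of $R_1$ and $R_2$. The number of pairs ordered differently from $<'$ has decreased, which completes the induction. □

**Theorem 6.** *Two rich free kernels, on possibly different networks, give the same law to the total if and only if one is obtained from the other by renaming states and making finitely many swaps.*

**Proof.** Only necessity remains. By Theorem 2, the two kernels have the same atoms and the same formal power series
$$\Phi(z)=\sum_{s\in\Sigma}P[S=s]\prod_x z_x^{n_x(s)},$$
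where $S$ is the total of a history. Give each edge $e\neq e_*$ a variable $y_e$, and let $\mathscr R(y)$ be the sum over all routes of the product of their edge variables. Then
$$\Phi(z)=\mathscr R(y(z)),\qquad y_e(z)=\sum_xQ(x,e)z_x .$$
By richness the linear forms $y_e(z)$ are linearly independent. Hence this substitution is one-to-one on formal power series.

We claim that the series $\partial\mathscr R/\partial y_e$ are linearly independent. A monomial of $\partial\mathscr R/\partial y_e$ becomes a circulation when $e$ and $e_*$ are added. So a derivative with respect to an edge which is not a loop shares no monomial with any other derivative. It is nonzero because every edge lies on a route.

The derivative with respect to a loop at $i$ is the sum over routes weighted by their number $N_i$ of visits to $i$. A relation among these derivatives gives $\sum_i\mu_iN_i=0$ on all routes, the sum being over states with loops. Inserting one more loop at $i$ shows that $\mu_i=0$. This proves the claim.

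Put $D_e=(\partial\mathscr R/\partial y_e)(y(z))$. Then
$$\frac{\partial\Phi}{\partial z_x}=\sum_eQ(x,e)D_e .$$
By richness, the closed convex cone generated by these series, within their finite-dimensional span, is the simplicial cone whose extreme rays contain the $D_e$. This cone depends only on $\Phi$. We may therefore identify the edges of the two networks in such a way that
$$Q'(x,e)=\kappa_eQ(x,e),\qquad \kappa_e>0 .$$
The support of $Q(x,\cdot)$ is the set of edges out of $i(x)$. So the states, the sets $X_i$ and the tails are identified as well. Moreover $\mathscr R(y)=\mathscr R'(\kappa y)$.

In particular, the routes of the two networks have the same vectors of edge counts. These vectors span the circulations: directed cycles do so in a strongly connected graph, and a directed cycle is a route or a difference of two routes. By Lemmas 4 and 5 we may apply swaps and assume that the networks coincide.

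Now $\mathscr R(y)=\mathscr R(\kappa y)$. With $\kappa_{e_*}=1$, the product of the $\kappa_e$ along each route is one. Hence $\kappa_e=\theta(e^+)/\theta(e^-)$ for a positive function $\theta$. Since both kernels are normalized, $\theta$ is harmonic for the irreducible finite chain with transition probabilities $\sum_xQ(x,e)$. Thus $\theta$ is constant and $Q'=Q$. □

**Corollary 7.** *Assume (A3). With probability one the sequence $\{S_n\}$ determines the number of states and, up to one renaming, the distributions $G_i$ and the state in which every holding time was spent. It determines the kernel up to renaming, among all rich free kernels, if and only if the network has no two stages in series. If in addition no state can be revisited within a block, it determines the complete ordered history of every individual.*

**Proof.** The limiting frequencies of the totals give their conditional law, so Lemma 1 and Theorem 6 apply. Swaps preserve $X_i$ and $p$. A swap is never a mere renaming, because states are identified by their atoms and, after the swap, no edge from outside $R_1\cup R_2$ enters $R_1$. Finally, a path in an acyclic graph is determined by its set of vertices. □

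## 5. A finite number of individuals

In this section the functions $\phi^i$ are arbitrary. Let $\mathscr C\subset\mathbb R^{k+1}$ be the linear span of the vectors which count the visits of a route to each state.

If $\delta\in\mathscr C^\perp$, adding $\delta_i$ to every holding time in state $i$ changes no total. The infinite sequence excludes such shifts through the condition $\inf X_i=0$, but a finite sample does not exclude small ones. We therefore call a proposed list *correct up to $\delta$* if it consists, in some order, of the individual's holding times, each increased by the $\delta_i$ of its state.

**Lemma 8.** *If $\alpha^i$ has finite mass $|\alpha^i|$, then for $t>0$*
$$E\sum_{x\in X_i}p(x)e^{-tp(x)}\le\frac{2|\alpha^i|+2}{t}.$$

**Proof.** By (1) and the Mecke formula, the points with $r\le1/2$ contribute at most
$$2E\int\alpha^i(dx)\int_0^{1/2}G_i[x,\infty)\,e^{-trG_i[x,\infty)}\,dr\le\frac{2|\alpha^i|}{t}.$$
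The other points contribute at most $\sum_xp(x)e^{-tG_i[x,\infty)/2}\le\int_0^1e^{-tv/2}\,dv\le2/t$. □

**Theorem 9.** *Suppose that the $\alpha^i$ are finite. There is a randomized rule which, from the parameters and $S_1,\dots,S_n$, proposes a list of holding times for each of the $n$ individuals, and which has the following property. For some random $\delta^n\in\mathscr C^\perp$ tending to zero in probability, the number of lists that are not correct up to $\delta^n$ is bounded in probability as $n\to\infty$. In particular no shift is needed if $\mathscr C=\mathbb R^{k+1}$.*

**Proof.** We first learn a few atoms and then use them to find the others.

*Step 1.* The rational span of $\Sigma$ contains the difference of any two atoms of the same state. Hence a finite rational combination $\sum\nu_xx$ belongs to it if and only if $\bar\nu=(\sum_{x\in X_i}\nu_x)_i$ belongs to $\mathscr C$.

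Fix $m$. Let $B$ be the set of holding times of the first $m$ individuals, and let $\mathbf b$ list it in increasing order. Let $W$ be the space of rational vectors $\nu$ for which $\nu\cdot\mathbf b$ is in the rational span of $\Sigma$.

By Corollary 3, $\mathbf b$ is a measurable function of the infinite sequence of totals. So are its length, a basis of $W$, and expressions of the corresponding numbers $\nu\cdot\mathbf b$ as finite rational combinations of totals; we take the first choices in a fixed enumeration. These last objects range over a countable set. By martingale convergence they can be guessed from $S_1,\dots,S_n$ with probability tending to one, and $\mathbf b$ can be estimated consistently.

Project the estimate onto the affine space $\mathbf b+W^\perp$, which is known when the guess is right. Add independent noise, uniform on the ball of radius $1/n$ in $W^\perp$. If $B$ meets every $X_i$, the result is $(b+\delta_{i(b)})_{b\in B}$ for a unique $\delta\in\mathscr C^\perp$.

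The shifted atoms $x+\delta_{i(x)}$, $x\in X$, are almost surely rationally independent. Indeed, for $\nu\ne0$, the number $\sum\nu_xx+\bar\nu\cdot\delta$ is nonzero if $\bar\nu\in\mathscr C$, and has a continuous conditional law otherwise.

Now let $m=m_n$ tend to infinity so slowly that this procedure succeeds with probability tending to one and $\delta=\delta^n\to0$ in probability. What follows uses only rational independence and the fact that totals are sums of holding times. So we may replace the atoms by the shifted atoms and regard $B$ as known.

*Step 2.* Group the observed totals outside the rational span of $B$ according to their cosets modulo that span. Within a coset, write them as $s+\sum_{b\in B}\nu_{l,b}\,b$, where $s$ is one of them and $l$ indexes the individuals. Form the number
$$s+\sum_{b\in B}\Bigl(\min_l\nu_{l,b}\Bigr)b .$$
It is the sum of the holding times common to all individuals in the coset, counted with multiplicity. Call these numbers, and the elements of $B$, *candidates*.

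For each individual, propose a representation of the total as a sum of candidates, with repetitions allowed and with as many terms as possible. If there is none, propose an empty list. Every candidate is a nonempty sum of atoms. By rational independence, a representation has at most as many terms as the true list, and equality holds only for the true list. Thus the proposal is correct whenever all the individual's holding times are candidates.

*Step 3.* Condition on the kernel. Let $B^0$ consist of the two heaviest atoms $b_i,b_i'$ of each state, with ties broken by size. Then $B^0\subset B$ with probability tending to one.

Fix a route through each edge. For $x\notin B^0$ choose an edge with $Q(x,e)\ge p(x)/(k+1)$, and consider two histories on its route. Both use $x$ at one traversal of $e$. At the other visits, one uses the atoms $b_i$ and the other the atoms $b_i'$. Each has probability at least $cp(x)$, where $c>0$ depends on the kernel but not on $x$. If both occur in the sample and $B^0\subset B$, then $x$ is a candidate.

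An individual uses $x$ with probability at most $Cp(x)$, where $C$ is the expected number of visits in a history. Call an individual *bad* if it uses some $x\notin B^0$ for which one of the two histories is missing among the other $n-1$ individuals. The conditional expected number of bad individuals is at most
$$2Cn\sum_xp(x)e^{-c(n-1)p(x)} .$$
By Lemma 8, its expectation on the event $\{c\ge\varepsilon,\ C\le1/\varepsilon\}$ is bounded in $n$. This event has probability tending to one as $\varepsilon\to0$. When Step 1 succeeds and $B^0\subset B$, only bad individuals receive incorrect lists. □

**Remark 10.** Some errors are unavoidable. Assume (A3) and $k\ge1$, and let $G_0$ be a Dirichlet process whose parameter has a density bounded below on $(0,1)$. Then every rule that must return the unshifted holding times makes an expected number of errors bounded away from zero.

To see this, reveal the other $n-1$ histories and the kernels of all states except $0$. Fix a successor $i\neq0$ of $0$. The remaining individual draws a new holding time in $0$ and then moves to $i$ with a density at least $c/n$ on $(0,1)$. The time from $i$ to the end of the block has two atoms $r\ne r'$ in $(0,1/2)$, whose masses do not depend on $n$. Almost every total $s\in(1/2,1)$ therefore has two different explanations, beginning with $s-r$ and $s-r'$, each with density of order at least $1/n$. So each individual is misread with probability at least $c'/n$.

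## 6. Examples and concluding remarks

### 6.1. One urn for each state

Suppose that the $\phi^i$ are constant and that every urn contains every color. The embedded chain is then a reinforced urn process in the sense of Muliere et al. (2000). The kernel has the form $p(x)P_{il}$ for $x\in X_i$, where $P$ is a positive stochastic matrix with independent Dirichlet rows. Let $\pi$ be its stationary distribution and $P^*_{il}=\pi_lP_{li}/\pi_i$ its time reversal.

**Theorem 11.** *For each $k$, exclude a suitable Lebesgue null set of matrices. Then two free kernels of this form give the same law to the total if and only if, after renaming the states other than $0$, they have the same $G_i$ and their matrices are equal or are time reversals of each other.*

The last part of the proof is a generic instance of the principal minor problem studied by Loewy (1986).

**Proof.** Reversing a route preserves its visits and turns its probability under $P$ into its probability under $P^*$. This gives sufficiency.

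Conversely, Theorem 2 gives $X$ and $\Phi$, and $X_0=X\cap\Sigma$. We have $\Phi=\mathscr V(g)$, where $g_i=\sum_{x\in X_i}p(x)z_x$ and $\mathscr V$ is the generating function of the numbers of visits. For $i,l\ge1$ put $b_i=P_{0i}P_{i0}$ and $M_{il}=P_{0i}P_{il}P_{l0}$. Then
$$\mathscr V=g_0\Bigl(P_{00}+\sum_ib_ig_i+\sum_ib_iP_{ii}g_i^2+\sum_{i<l}(M_{il}+M_{li})g_ig_l+\cdots\Bigr).$$
If $\partial_i\mathscr V$ and $\partial_l\mathscr V$ are proportional for $i\ne l$, then $2b_lP_{ii}=M_{il}+M_{li}$, which happens only on a null set. Since $\partial\Phi/\partial z_x=p(x)(\partial_{i(x)}\mathscr V)(g)$, the proportionality classes of these derivatives give the sets $X_i$, and their ratios give $p$. Hence we know $\mathscr V$, and with it all $P_{ii}$, $b_i$ and $M_{il}+M_{li}$.

The coefficient of $g_0g_i^2g_l$ is $b_iP_{il}P_{li}+P_{ii}(M_{il}+M_{li})$. It gives $M_{il}M_{li}=b_ib_lP_{il}P_{li}$, so $d_{il}=M_{il}-M_{li}$ is known up to sign. For distinct $i,l,m$, the coefficient of $g_0g_ig_lg_m$ equals a known quantity plus
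$$\frac12\Bigl(\frac{d_{il}d_{lm}}{b_l}+\frac{d_{lm}d_{mi}}{b_m}+\frac{d_{mi}d_{il}}{b_i}\Bigr).$$
Changing the sign of $d_{il}$ alone, or of the other two differences, changes this by $-d_{il}(d_{lm}/b_l+d_{mi}/b_i)$. This vanishes only on a null set. So either all signs are kept or all are changed, and the second choice corresponds to $P^*$.

Finally, the numbers $P_{ii}$, $b_i$ and $M_{il}$ determine $P$ up to conjugation by a positive diagonal matrix. Two conjugate positive stochastic matrices are equal, by the harmonicity argument of Theorem 6. □

### 6.2. Two small networks

In the two state example of Muliere et al. (2003, Section 5.2), with clocks reset at each transition, every block visits $0$ and then $1$. Condition (A3) is vacuous, and the two states are stages in series. Under (A1), the totals determine the unordered pair $\{G_0,G_1\}$ and how each total splits between them. The law of the total does not say which stage came first. The shifts in Theorem 9 are the multiples of $(1,-1)$.

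Now allow a block to end directly from state $0$, as in an illness–death model, and assume (A1)–(A3). No two stages are in series, no state is revisited, and $\mathscr C=\mathbb R^2$. The ages at death then reveal who fell ill and at what age. If the $\alpha^i$ are finite, $n$ ages at death give the exact holding times of all but $O_P(1)$ of the $n$ individuals.

These results need exact observations, and we make no claim of stability under rounding. They also leave open the classification of kernels between the two cases treated here, for instance when $\phi^i$ takes finitely many values. Theorems 2 and 9 still apply there, so the remaining question is which transitions are determined by the holding times once these have been recovered.

## References

Arfè, A., Peluso, S., Muliere, P., 2021. The semi-Markov beta-Stacy process: a Bayesian non-parametric prior for semi-Markov processes. Stat. Inference Stoch. Process. 24, 1–15.

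Ball, T., Horwitz, S., 1992. Constructing control flow from control dependence. Technical report, University of Wisconsin–Madison.

Bulla, P., Muliere, P., 2007. Bayesian nonparametric estimation for reinforced Markov renewal processes. Stat. Inference Stoch. Process. 10, 283–303.

Coen, A., Gutiérrez, L., Mena, R.H., 2019. Modeling failures times with dependent renewal type models via exchangeability. arXiv:1905.05145.

Ferrante, J., Ottenstein, K.J., Warren, J.D., 1987. The program dependence graph and its use in optimization. ACM Trans. Program. Lang. Syst. 9, 319–349.

Gutkin, B., Smilansky, U., 2001. Can one hear the shape of a graph? J. Phys. A 34, 6061–6068.

Hjort, N.L., 1990. Nonparametric Bayes estimators based on beta processes in models for life history data. Ann. Statist. 18, 1259–1294.

Johnson, R., Pearson, D., Pingali, K., 1994. The program structure tree: computing control regions in linear time. Proc. ACM SIGPLAN PLDI, 171–185.

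Kechris, A.S., 1995. Classical Descriptive Set Theory. Springer, New York.

Loewy, R., 1986. Principal minors and diagonal similarity of matrices. Linear Algebra Appl. 78, 23–64.

Muliere, P., Secchi, P., Walker, S.G., 2000. Urn schemes and reinforced random walks. Stochastic Processes Appl. 88, 59–78.

Muliere, P., Secchi, P., Walker, S.G., 2003. Reinforced random processes in continuous time. Stochastic Processes Appl. 104, 117–130.

O'Cinneide, C.A., 1989. On non-uniqueness of representations of phase-type distributions. Stochastic Models 5, 247–259.

Thomassen, C., 1989. Whitney's 2-switching theorem, cycle spaces, and arc mappings of directed graphs. J. Combin. Theory Ser. B 46, 257–291.

Walker, S.G., Muliere, P., 1997. Beta-Stacy processes and a generalisation of the Pólya-urn scheme. Ann. Statist. 25, 1762–1780.

Whitney, H., 1933. 2-isomorphic graphs. Amer. J. Math. 55, 245–254.
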